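\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Order Invariance in Online Space Partitioning Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online Binary Space Partitioning (BSP) Forest and the Mondrian Forest are designed so that no cut is ever withdrawn and the order of the data does not affect the law of the partition. Their cuts are placed without the labels, and irrelevant features harm them. We show that letting the labels choose the cuts does not remove this harm. Consider any forest with these two properties that averages leaf means, with uniform features in $[0,1]^d$, $d$ fixed, and binary labels. On $\beta$-H\"older functions of \emph{one} unknown coordinate, $0<\beta\le1$, its worst-case squared risk, averaged over sample sizes from $N$ to $3N$, is at least $cN^{-2\beta/(2\beta+d)}$ for large $N$. This holds for the in-sample risk with trees of any size, and for the prediction risk with $o(n/\log^3n)$ expected leaves after $n$ datapoints. For $d\ge2$ the label-independent online BSP-Forest attains this rate. If either property is dropped, a single tree attains $N^{-2\beta/(2\beta+1)}$. Under the same assumptions, adaptation to unknown smoothness is also impossible.
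\end{abstract}

\section{Introduction}

The Mondrian Process \citep{roy} and the BSP-Tree Process \citep{fan18,fan19} generate self-consistent random partitions, using axis-aligned and oblique cuts respectively. Self-consistency leads to online forests \citep{laksh,fan20} built on two principles. They are \emph{irrevocable}: new data may add cuts, but nothing is rebuilt. They are also \emph{order-invariant}: the partition has the same law however the stream is shuffled. With a suitable increasing budget, these forests attain the minimax rate for Lipschitz functions of $d$ variables \citep{mgs17,fan20,ot24}.

Two weaknesses remain. (1) \emph{Irrelevant features}: \citet{fan20} report that the gap to batch random forests widens when noisy dimensions are added, and suggest a larger budget as a remedy. \citet{laksh} observe the same weakness and suggest letting the labels guide the cuts. (2) \emph{Unknown smoothness}: the budget sequence is fixed in advance, although its best value depends on the regression function. Both appear to be defects of a particular choice of cuts. One would hope for a label-dependent forest that keeps the two principles and has neither weakness.

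In this paper we prove that the principles themselves cause both weaknesses, for forests that average leaf means. The cuts may be arbitrary hyperplanes, chosen by any randomised rule with access to all past labels and unlimited computation. With uniform features and binary labels, a function of one unknown coordinate is nevertheless as hard to learn, in rate, as a function of all $d$ coordinates. The bound concerns the risk averaged over a window of sample sizes. It holds for the in-sample risk with no condition on tree size, and for the prediction risk when the trees have $o(n/\log^3n)$ expected leaves. The online BSP-Forest matches it without using the labels to cut.

The proof has two stages. \emph{(i) Linearisation:} order invariance lets us treat every datapoint as the last arrival, and irrevocability limits how much the last arrival can change a tree. The mean response of the forest to a weak signal is therefore close to that of a nonnegative kernel smoother which does not depend on the signal. \emph{(ii) Localisation:} a nonnegative kernel that resolves each coordinate must be narrow in all of them, and then it has the variance of a $d$-dimensional smoother. All proofs are in the appendices.

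\section{Online Space Partitioning Forests}\label{sec:model}

Fix $d\ge1$ and let $\Omega=[0,1]^d$. The datapoints $(X_i,Y_i)$ are i.i.d., with $X_i$ uniform on $\Omega$, $Y_i\in\{-1,1\}$ and $\E[Y_i\mid X_i]=f(X_i)$, where $|f|\le1/2$. We write $\E_f$ for the corresponding expectation. This is class-probability estimation, and also a special case of regression with bounded noise.

An \emph{online tree} is a sequence of partitions $\cP_1,\cP_2,\ldots$ of $\Omega$, where $\cP_n$ is a measurable function of the first $n$ datapoints and an independent random seed. Each $\cP_n$ consists of the leaves of a binary tree of hyperplane cuts, and each leaf contains at least one of $X_1,\ldots,X_n$. The tree's prediction $t_n(x)$ is the mean label in the leaf containing $x$. The two principles are as follows.
\begin{itemize}
\item[(I)] \emph{Irrevocability.} Every leaf of $\cP_n$ is contained in a leaf of $\cP_{n-1}$, except possibly a leaf whose only datapoint is $X_n$.
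\item[(O)] \emph{Order invariance.} The conditional law of $\cP_n$ given $(X_i,Y_i)_{i\le n}$ is unchanged when these $n$ pairs are permuted.
\end{itemize}
Condition (I) allows any number of leaves to be split at each step. Its exception allows a new cut above an existing node that isolates the new point, as in \citet{laksh} and \citet{fan20}.

A \emph{forest} $\widehat f_n$ is the average prediction of $M$ online trees, which may be dependent and need not be identically distributed. It satisfies (I) or (O) if each tree does. No constant below depends on $M$. From now on, $\cP_n$ and $t_n$ refer to a tree whose index is drawn uniformly and included in the seed, and $K_n$ is its number of leaves.

\paragraph{Risk:} Let $\mu_n$ be the empirical measure of $X_1,\ldots,X_n$. Define
\[
R_n(f)=\E_f\int(\widehat f_n-f)^2\,d\nu_n,\qquad
\overline R_N(f)=\frac1{2N+1}\sum_{n=N}^{3N}R_n(f).
\]
Taking $\nu_n=\mu_n$ gives the \emph{in-sample risk}. Taking $\nu_n$ to be Lebesgue measure gives the \emph{prediction risk}, which is the expected excess squared loss on the next datapoint. For the prediction risk only, we use a size condition on a class $\mathcal F$ of regression functions:
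\begin{itemize}
\item[(S)] $\sup_{f\in\mathcal F}\E_fK_n=o(n/\log^3n)$.
\end{itemize}
This is a logarithmic strengthening of the bound $\E K_n=o(n)$ used in the consistency proof of \citet{fan20}.

For $0<\beta\le1$, let $\Sigma_d(\beta)$ contain the functions with $|f|\le1/2$ and $|f(x)-f(z)|\le\|x-z\|_2^\beta$. Let $\Sigma_1(\beta)$ contain those members that depend on at most one coordinate. That coordinate is not known to the learner.

\paragraph{The online BSP-Forest:} Let $\cA_n$ be a tree of cuts, possibly with empty cells. Its \emph{restriction to the data} is obtained by deleting every cut that has no datapoint on one side within its node, together with the subtree on that side. Each occupied cell of $\cA_n$ then lies in a leaf with the same datapoints.

If $\cA_n$ is obtained from $\cA_{n-1}$ by splitting cells, the restrictions satisfy (I). Indeed, first add $X_n$ to $\cA_{n-1}$. If it falls in an occupied cell, the restriction is unchanged. Otherwise one deleted cut is restored, $X_n$ receives its own leaf, and the other leaves can only shrink. Splitting cells afterwards only splits leaves.

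For $d\ge2$, let $\cA_n$ be one realisation of the BSP-Tree Process on $\Omega$, independent of the data and stopped at an increasing budget $\tau_n$. Its restrictions satisfy both (I) and (O). By self-consistency they have the tree law specified by \citet{fan20}, omitting their rule against cutting nodes with at most three points. We call an average of such trees an online BSP-Forest.

\section{The Price of Order Invariance}

The following observation motivates the results. Take a sample with $f=0$ and a function $g$ with $|g|\le a$. Retain each datapoint with probability $(1+g(X_i)Y_i)/(1+a)$. The retained points form a sample with regression function $g$, and for small $a$ they are almost all of the data. By (O), we may feed them to the tree first. By (I), the cuts made in response remain. Thus pure noise should provoke the cuts needed for every weak signal.

This observation is not yet a risk bound. Averaging many fine trees can have low variance, and label-dependent cuts could be chosen to cancel noise. The next two lemmas provide the control that we need. Throughout, $N\ge3$, $\ell=\log N$, and $C$ denotes constants depending only on $d$.

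\paragraph{The smoothing kernel:} Let $L_n$ be the leaf of $\cP_{n-1}$ containing $X_n$, and let $m_n\ge2$ count the points among $X_1,\ldots,X_n$ in it. For either choice of $\nu_n$, define a finite nonnegative measure on $\Omega^2$ by
\begin{equation}\label{eq:kappa}
\kappa_f(\psi)=\frac1N\sum_{n=N+1}^{2N}\E_f\left[\frac n{m_n}\int_{L_n}\psi(x,X_n)\,\nu_n(dx)\right].
\end{equation}
It describes how a new label is spread over the domain before any new cut is made.

\begin{lemma}[Weak signals hardly change the kernel]\label{lem:kernel}
Under (I) and (O), for every measurable $\psi$ with $|\psi|\le1$,
\[
|\kappa_f(\psi)-\kappa_0(\psi)|\le C\|f\|_\infty\ell^3 .
\]
\end{lemma}

\paragraph{The effect of new cuts:} Let $\widetilde t_n$ be the prediction obtained by averaging all $n$ labels over the old partition $\cP_{n-1}$. Put
\[
\Delta_n=t_n-\widetilde t_n,\qquad B(f)=\sum_{n=N+1}^{2N}\E_f\|\Delta_n\|_{L^1(\nu_n)} .
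\]
Thus $B(f)$ is the total movement of the prediction caused by new cuts during $N$ steps.

\begin{lemma}[New cuts hardly move the prediction]\label{lem:move}
Assume (I) and $|f|\le a$. Then
\[
B(f)\le
\begin{cases}
C\ell\,\big(a+\overline R_N(f)^{1/2}+1/N\big)^{1/2}&\text{for the in-sample risk},\\[2pt]
C\ell\,\big(a+\ell\,\E_fK_{3N}/N\big)^{1/2}&\text{for the prediction risk}.
\end{cases}
\]
\end{lemma}

\paragraph{Resolution and variance:} Let $\mathcal W(a,h)$ consist of the univariate waves
\[
x\mapsto\alpha\cos(\omega x_j),\quad x\mapsto\alpha\sin(\omega x_j),
\qquad 0\le\alpha\le a,\quad 0\le\omega\le1/h,\quad 1\le j\le d.
\]
A forest that can learn each of these waves pays for resolution $h$ in all $d$ dimensions, even when there is no signal.

\begin{theorem}\label{thm:trade}
Let a forest satisfy (I) and (O). Let $a_N\in(0,1/2]$ and $h_N>0$ satisfy $a_N\log^3N\to0$ and $Nh_N^d\ge1$. Use either the in-sample risk, or the prediction risk with (S) holding on a class containing every $\mathcal W(a_N,h_N)$. Then, for all sufficiently large $N$,
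\[
\sup_{f\in\mathcal W(a_N,h_N)}\overline R_N(f)\le\Big(\frac{a_N}{100d}\Big)^2
\quad\Longrightarrow\quad
\overline R_N(0)\ge\frac{4^{-d}}{36\,Nh_N^d}.
\]
\end{theorem}

\paragraph{Irrelevant features and unknown smoothness:} Choosing the waves inside a H\"older class gives our main result.

\begin{theorem}\label{thm:main}
Let $0<\beta\le1$, and let a forest satisfy (I) and (O). Use either the in-sample risk, or the prediction risk with (S) holding on $\Sigma_1(\beta)$.
\begin{itemize}
\item[(a)] With $c_d=\min\{(200d)^{-2},4^{-d}/36\}$, for all sufficiently large $N$,
\[
\sup_{f\in\Sigma_1(\beta)}\overline R_N(f)\ge c_d\,N^{-2\beta/(2\beta+d)} .
\]
\item[(b)] If this supremum is $O(N^{-2\beta/(2\beta+d)})$, then
\[
\liminf_{N\to\infty}N^{2\beta/(2\beta+d)}\,\overline R_N(0)>0 .
\]
\end{itemize}
\end{theorem}

Part (a) says that all $d-1$ irrelevant features enter the exponent. Part (b) says that a forest attaining this rate is no faster on the zero function. In particular, it cannot also attain the minimax rate of a smoother H\"older class, even when $d=1$.

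\paragraph{Sharpness:} The exponent is exact, and neither principle causes the loss alone.

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $0<\beta\le1$. The following hold for both risks and all $n$.
\begin{itemize}
\item[(a)] The online BSP-Forest with $\tau_n=n^{1/(2\beta+d)}$ has $\sup_{\Sigma_d(\beta)}R_n\le Cn^{-2\beta/(2\beta+d)}$.
\item[(b)] There is a single tree satisfying (O) with $\sup_{\Sigma_1(\beta)}R_n\le Cn^{-2\beta/(2\beta+1)}$.
\item[(c)] There is a single tree satisfying (I) with $\sup_{\Sigma_1(\beta)}R_n\le Cn^{-2\beta/(2\beta+1)}$.
\end{itemize}
All three constructions use the value of $\beta$ and satisfy (S) on $\Sigma_1(\beta)$.
\end{theorem}

For a Lipschitz function of one feature out of ten, either principle alone therefore permits the rate $N^{-2/3}$. Under the assumptions of Theorem~\ref{thm:main}, the best rate with both is $N^{-1/6}$.

\section{Related Work}

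Online tree algorithms fall into three relevant groups. Hoeffding trees and their forest versions \citep{domingos,saffari,denil} add label-dependent cuts as evidence accumulates, and their output depends on the order of the data. The trees of \citet{utgoff} use labels and reproduce a batch tree, but restructure earlier cuts to do so. The Mondrian and online BSP-Forests \citep{laksh,fan20} aim at both (I) and (O), and place their cuts independently of the labels. Theorems~\ref{thm:main} and~\ref{thm:upper} give a statistical reason for this division.

The closest upper bounds are those of \citet{mgs17,mgs20}, \citet{fan20} and \citet{ot24}. Theorem~\ref{thm:upper}(a) is their argument adapted to our definitions, and parts (b) and (c) use standard histogram selection. We include them to show that the lower bound is sharp. Existing adaptive variants leave our framework. \citet{amf} aggregate prunings with label-dependent weights, and \citet{trim} rebuild the forest after estimating the relevant directions.

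Earlier lower bounds restrict the shape of the cuts or the rule that chooses them. \citet{linjeon} treat non-adaptive axis-aligned forests. \citet{tan22} treat single honest axis-aligned trees on additive models, \citet{tan24} treat greedy splitting, and \citet{oreilly} treats weighted Mondrian trees on ridge functions. On the positive side, batch trees fitted by empirical risk minimisation adapt to sparsity \citep{xu}. We know of no earlier risk lower bound derived from (I) and (O) for arbitrary label-dependent cuts.

Several proof ideas come from elsewhere. The derivative identity in Appendix~\ref{app:tools} is a likelihood-score form of the formula of \citet{russo}. Bounding the effect of one parameter by that of another, here the signal by the sample size, is in the spirit of \citet{ag}. Separating the direct effect of a label from its effect on the selected model parallels the search degrees of freedom of \citet{tib}. Theorem~\ref{thm:trade} has the form of a constrained risk inequality \citep{brownlow}. Lemma~\ref{lem:half} is the familiar smaller-half argument from the analysis of algorithms.

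\section{Conclusion \& Future Work}

For uniform features and binary labels, we have found the optimal window-averaged rate of irrevocable, order-invariant, leaf-averaging forests on H\"older functions of one unknown coordinate, with $0<\beta\le1$ and condition (S) for the prediction risk. It is the full $d$-dimensional rate, and label-independent cuts attain it. To do better in this setting, an algorithm must revise cuts, depend on the order of arrival, or replace the plain average of leaf means.

We have not settled the prediction risk of label-dependent forests that violate (S), such as fully grown ones. Our theorems also do not cover majority voting or other leaf models. It would be useful to know how many cuts an order-invariant forest must revise to recover the univariate rate.

\appendix

\section{Auxiliary Results}\label{app:tools}

Since $\widehat f_n$ is the average of $t_n$ over the tree index,
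\begin{equation}\label{eq:lin}
\E_f\int Z\,t_n\,d\nu_n=\E_f\int Z\,\widehat f_n\,d\nu_n
\end{equation}
for every bounded function $Z$ of $x$ and the data. We also have
\begin{equation}\label{eq:step}
t_n=t_n^\circ+\frac{Y_n}{m_n}\one_{L_n}+\Delta_n ,
\end{equation}
where none of $t_n^\circ$, $L_n$, $m_n$ and $\nu_n$ depends on $Y_n$.

\paragraph{The derivative identity:} Let $|g|\le1/2$, $\theta\in[0,1]$, and
\[
\xi_i=\frac{g(X_i)Y_i}{1+\theta g(X_i)Y_i}.
\]
Let $\mathcal G_n$ be generated by the seed, the first $n-1$ datapoints and $X_n$. Summing over the two values of $Y_n$ gives
\begin{equation}\label{eq:score}
\E_{\theta g}[\xi_n\mid\mathcal G_n]=0,\qquad
\E_{\theta g}[\xi_nY_n\mid\mathcal G_n]=g(X_n),\qquad |\xi_n|\le2\|g\|_\infty .
\end{equation}
Let $G$ be a bounded function of $\cP_n$ and the first $n$ datapoints, symmetric in the datapoints. Differentiating the likelihood ratio $\prod_i(1+\theta g(X_i)Y_i)$ gives $\frac d{d\theta}\E_{\theta g}G=\sum_i\E_{\theta g}[G\xi_i]$. Under (O), the conditional mean of $G$ given the data is symmetric, so all $n$ terms are equal:
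\begin{equation}\label{eq:russo}
\frac d{d\theta}\E_{\theta g}G=n\,\E_{\theta g}[G\xi_n].
\end{equation}

\paragraph{Splitting the datapoints:} Both $\cP_{n-1}$ and $\cP_n$ partition the indices $\{1,\ldots,n\}$ into blocks. Under (I), the second partition refines the first, because an exceptional leaf gives the singleton $\{n\}$. Realise this refinement by a sequence of $K_n-K_{n-1}$ binary splits of blocks. Let $b_n$ be the sum, over these splits, of the size of the smaller part.

\begin{lemma}\label{lem:half}
Under (I), $\sum_{n=2}^{2N}b_n\le2N\log_2(2eN)$.
\end{lemma}
\begin{proof}
Consider the sum of $m\log_2m$ over the block sizes $m$. It starts at zero and is nonnegative. Adding an index to a block raises it by at most $\log_2(2eN)$. Splitting a block into sizes $m'\ge m''$ lowers it by at least $m''\log_2((m'+m'')/m'')\ge m''$.
\end{proof}

\begin{lemma}\label{lem:vol}
There are a constant $c_1=c_1(d)$ and an event $\mathcal E$, with $\Prob(\mathcal E^c)\le N^{-4}$, on which every convex $L\subset\Omega$ satisfies
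\[
\vol(L)\le c_1\big(\#\{i\le N:X_i\in L\}+\ell\big)/N .
\]
\end{lemma}
\begin{proof}
Open ellipsoids form a VC class, so their growth function $S$ is polynomial. The relative deviation inequality \citep{ast} states that, with probability at least $1-4S(2N)e^{-N\eta^2/4}$, every open ellipsoid $E\subset\Omega$ satisfies $\vol(E)\le\mu_N(E)+\eta\sqrt{\vol(E)}$. This implies $\vol(E)\le2\mu_N(E)+\eta^2$. Take $\eta^2=C\ell/N$. By John's theorem, a convex set of positive volume contains an open ellipsoid with at least $d^{-d}$ times its volume.
\end{proof}

Put $v=2c_1\ell/N$. On $\mathcal E$, for any $k\ge N$, a convex set containing $m\ge1$ of the points $X_1,\ldots,X_k$ therefore has volume at most $vm$.

\paragraph{Averaged noise:} Let $\varepsilon\in\mathbb R^n$ have independent centred entries, each with range of length at most $2$. Let $\Pi$ be the orthogonal projection that averages over a fixed partition into at most $K$ blocks. Then $\|\Pi\varepsilon\|_2^2$ is a sum of at most $K$ independent squares $Z^2$. Each $Z$ is $1$-sub-Gaussian by Hoeffding's lemma, so $\E e^{Z^2/4}\le\sqrt2$. Hence
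\begin{equation}\label{eq:chi}
\Prob(\|\Pi\varepsilon\|_2^2>u)\le2^{K/2}e^{-u/4}.
\end{equation}

\section{Proof of Lemma~\ref{lem:kernel}}

Fix $k\in\{N,\ldots,2N-1\}$, and write $m(D)=\#\{i\le k:X_i\in D\}$. Define a signed measure on $\Omega^2$ by
\[
\rho(dx,dz)=
\begin{cases}
\psi(x,z)\big(\delta_z+\sum_{i\le k}\delta_{X_i}\big)(dx)\,dz&\text{for the in-sample risk},\\
(k+1)\psi(x,z)\,dx\,dz&\text{for the prediction risk}.
\end{cases}
\]
For a partition $\cP$, let
\[
\Phi_k(\cP)=\sum_{L\in\cP}\frac{\rho(L\times L)}{m(L)+1}.
\]
Integrating out $X_{k+1}$ shows that the term $n=k+1$ in the sum \eqref{eq:kappa} is $\E_f\Phi_k(\cP_k)$. The functional $\Phi_k$ is symmetric in $X_1,\ldots,X_k$, and $|\Phi_k|\le2N$. Moreover, $\Phi_k(\cP_{k-1})$ is $\mathcal G_k$-measurable. Equations \eqref{eq:score} and \eqref{eq:russo}, with $g=f$, give
\begin{equation}\label{eq:dphi}
\Big|\frac d{d\theta}\E_{\theta f}\Phi_k(\cP_k)\Big|
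\le4N\|f\|_\infty\,\E_{\theta f}\big|\Phi_k(\cP_k)-\Phi_k(\cP_{k-1})\big| .
\end{equation}

We bound the last difference on $\mathcal E$. Define the measure $s(D)=m(D)+\vol(D)/v$. Every leaf $L$ of either partition satisfies $1\le m(L)\le s(L)\le2m(L)$. If at least one of $D,D'$ is such a leaf, then
\begin{equation}\label{eq:rho}
|\rho|(D\times D')\le\Lambda\,s(D)s(D'),\qquad \Lambda=C\ell^2/N .
\end{equation}
Indeed, for the in-sample risk the left side is at most $m(D)\vol(D')+\vol(D\cap D')\le2v\,s(D)s(D')$. For the prediction risk it is at most $2Nv^2s(D)s(D')$.

Each $L\in\cP_{k-1}$ contains one of $X_1,\ldots,X_{k-1}$, so by (I) it contains a leaf of $\cP_k$. Among those leaves choose one, $L^+$, with the most datapoints, and put $D_L=L\setminus L^+$. An exceptional leaf has only one datapoint, so $L^+$ gives a largest part of the block of $L$. Following the larger part through the successive binary splits shows that $\sum_Lm(D_L)\le b_k$.

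Let $\mathcal R$ be the set of leaves of $\cP_k$ that were not chosen. Their union equals the union of the sets $D_L$. Thus
\begin{equation}\label{eq:rest}
\sum_{L\in\cP_{k-1}}s(D_L)=\sum_{L'\in\mathcal R}s(L')\le2\sum_{L'\in\mathcal R}m(L')\le2b_k .
\end{equation}
By \eqref{eq:rho},
\[
\left|\frac{\rho(L\times L)}{m(L)+1}-\frac{\rho(L^+\times L^+)}{m(L^+)+1}\right|
\le\frac{2\Lambda s(L)s(D_L)}{m(L)+1}
+\frac{\Lambda s(L^+)^2\,m(D_L)}{(m(L)+1)(m(L^+)+1)}
\le8\Lambda s(D_L).
\]
Each $L'\in\mathcal R$ contributes at most $2\Lambda s(L')$ in absolute value to $\Phi_k(\cP_k)$. With \eqref{eq:rest}, this gives $|\Phi_k(\cP_k)-\Phi_k(\cP_{k-1})|\le20\Lambda b_k$ on $\mathcal E$. Off $\mathcal E$ the difference is at most $4N$.

Average \eqref{eq:dphi} over $k$ and apply Lemma~\ref{lem:half}:
\[
\Big|\frac d{d\theta}\kappa_{\theta f}(\psi)\Big|
\le4\|f\|_\infty\Big(20\Lambda\,\E_{\theta f}\sum_kb_k+4N^{-2}\Big)\le C\|f\|_\infty\ell^3 .
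\]
Integration over $\theta\in[0,1]$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:move}}

Let $e_n=\E_f\|t_n\|_{L^2(\mu_n)}^2$, and let $\overline e$ be its average over $N\le n\le3N$.

\paragraph{The total gain from cuts:} Since $t_n$ consists of leaf means and $Y_i^2=1$, the residual sum of squares is
\[
Q_n=\sum_{i\le n}(Y_i-t_n(X_i))^2=n\big(1-\|t_n\|^2_{L^2(\mu_n)}\big).
\]
Adding the $n$th datapoint to the old partition raises this sum by $(1-1/m_n)(Y_n-t_{n-1}(X_n))^2$. For $N<n\le3N$, the expected increase is at most
\[
1+2a+\E_f\int t_{n-1}^2\,dx\le1+2a+C\ell e_{n-1}+N^{-4},
\]
where we used Lemma~\ref{lem:vol} on each leaf.

Each subsequent binary split changes the vector of fitted values by some $u\in\mathbb R^n$, and lowers the residual sum of squares by $\|u\|_2^2$. Let $\gamma_n$ be the sum of these decreases at step $n$. Choose $N'\in[2N,3N]$ with $e_{N'}\le2\overline e$. Summing from $N+1$ to $N'$, and using $\E_fQ_N\le N$ and $\E_fQ_{N'}=N'(1-e_{N'})$, we obtain
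\begin{equation}\label{eq:gain}
\sum_{n=N+1}^{2N}\E_f\gamma_n
\le N'e_{N'}+\sum_{n=N+1}^{N'}\big(2a+C\ell e_{n-1}+N^{-4}\big)
\le CN\big(\ell\,\overline e+a+N^{-4}\big).
\end{equation}

For a split into sizes $m'\ge m''$, the vector $u$ is constant on each part, vanishes elsewhere, and sums to zero. Its $\ell_1$ norm is therefore twice its $\ell_1$ norm on the smaller part, so $\|u\|_1\le2\sqrt{m''}\|u\|_2$. By Cauchy--Schwarz, $n\|\Delta_n\|_{L^1(\mu_n)}\le2\sqrt{b_n\gamma_n}$. A second application, with Lemma~\ref{lem:half} and \eqref{eq:gain}, yields
\begin{equation}\label{eq:emp}
\sum_{n=N+1}^{2N}\E_f\|\Delta_n\|_{L^1(\mu_n)}\le C\ell\big(\overline e+a+N^{-4}\big)^{1/2}.
\end{equation}

\paragraph{In-sample risk:} Leaf averaging is an orthogonal projection, so $\|t_n\|^2_{L^2(\mu_n)}=n^{-1}\sum_iY_it_n(X_i)$. The right side is linear in $t_n$. By \eqref{eq:lin},
\[
e_n=\E_f\frac1n\sum_iY_i\widehat f_n(X_i)\le a+R_n(f)^{1/2}.
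\]
Hence $\overline e\le a+\overline R_N(f)^{1/2}$, and \eqref{eq:emp} proves the first bound.

\paragraph{Prediction risk:} Condition on the features and put $\varepsilon_i=Y_i-f(X_i)$. Trees with $K$ leaves induce at most $4^K(n+1)^{(d+1)K}$ partitions of the datapoints. By \eqref{eq:chi} and a union bound, with probability at least $1-1/n$, all these partitions satisfy $\|\Pi\varepsilon\|_2^2\le CK\log n$, simultaneously for all $K$. Since $\|\Pi Y\|_2^2\le2na^2+2\|\Pi\varepsilon\|_2^2$, $|t_n|\le1$, and $K_n$ is nondecreasing,
\begin{equation}\label{eq:ebar}
\overline e\le2a^2+C\ell\,\E_fK_{3N}/N .
\end{equation}

At step $n$, at most $2(K_n-K_{n-1})$ leaves of $\cP_n$ have blocks produced by a split. These include the exceptional leaf, if there is one, because $m_n\ge2$. On every other leaf $\Delta_n=0$. Moreover, $|\Delta_n|\le2$, and $\Delta_n$ is constant on each non-exceptional leaf. The exceptional leaf contains only one datapoint. Lemma~\ref{lem:vol} therefore gives, on $\mathcal E$ and for $N<n\le2N$,
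\[
\|\Delta_n\|_{L^1(dx)}\le C\|\Delta_n\|_{L^1(\mu_n)}+C\ell(K_n-K_{n-1})/N .
\]
Sum over $n$ and take expectations. The event $\mathcal E^c$ contributes at most $2N^{-3}$. Now \eqref{eq:emp}, \eqref{eq:ebar} and $1\le K_{3N}\le3N$ prove the second bound. \qed

\section{Proof of Theorem~\ref{thm:trade}}

Write $a=a_N$, $h=h_N$, $\delta=1/(100d)$ and $\mathcal W=\mathcal W(a,h)$. Suppose that $\overline R_N(f)\le\delta^2a^2$ for all $f\in\mathcal W$. By Lemma~\ref{lem:move}, $B^*=\sup_{f\in\mathcal W}B(f)$ is bounded by a sequence tending to zero, which depends only on $d$, $(a_N)$ and, for the prediction risk, the bound in (S). We repeatedly use
\begin{equation}\label{eq:window}
\frac1N\sum_{n=N+1}^{2N}R_n(f)^{1/2}\le\big(3\overline R_N(f)\big)^{1/2}.
\end{equation}

\paragraph{Linearisation:} Let $\phi(x)$ be $\cos(\omega x_j)$ or $\sin(\omega x_j)$, with $0\le\omega\le1/h$, and write $(\phi\otimes\phi)(x,z)=\phi(x)\phi(z)$. For $\theta\in[0,1]$, set
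\[
\Gamma(\theta)=\frac1N\sum_{n=N+1}^{2N}\E_{\theta a\phi}\int\phi\,t_n\,d\nu_n .
\]
For either risk, $\E\int\phi^2d\nu_n=\int\phi^2dx$. The risk bounds at $a\phi$ and at $0$, together with \eqref{eq:lin} and \eqref{eq:window}, give
\[
\Big|\Gamma(1)-\Gamma(0)-a\int\phi^2dx\Big|\le2\sqrt3\,\delta a\le4\delta a .
\]
Next apply \eqref{eq:russo} with $g=a\phi$, and substitute \eqref{eq:step}. By \eqref{eq:score}, the first term of \eqref{eq:step} contributes zero to $\Gamma'(\theta)$. The second contributes $a\kappa_{\theta a\phi}(\phi\otimes\phi)$. The third contributes at most $4aB^*$ in absolute value. Lemma~\ref{lem:kernel} now gives
\[
|\Gamma'(\theta)-a\kappa_0(\phi\otimes\phi)|\le a(4B^*+Ca\ell^3).
\]
Integrating over $\theta$ and comparing the two estimates, we find
\begin{equation}\label{eq:resp}
\Big|\kappa_0(\phi\otimes\phi)-\int\phi^2dx\Big|\le\eta,\qquad \eta=4\delta+4B^*+Ca\ell^3 .
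\end{equation}
The same measure $\kappa_0$ appears here for every coordinate and frequency.

\paragraph{Localisation:} The cosine with $\omega=0$ gives $|\kappa_0(\Omega^2)-1|\le\eta$. Adding \eqref{eq:resp} for the sine and cosine of a common frequency then gives
\[
\int\big(1-\cos(\omega(x_j-z_j))\big)\,d\kappa_0\le3\eta .
\]
Average over $\omega\in[0,1/h]$. The integrand becomes $1-(\sin w)/w$, with $w=(x_j-z_j)/h$. This is nonnegative, and is at least $1/2$ when $|w|\ge2$. Since $\kappa_0$ is nonnegative, $\kappa_0\{|x_j-z_j|>2h\}\le6\eta$ for every $j$. Thus the set $D=\{(x,z):\|x-z\|_\infty\le2h\}$ has $\kappa_0(D)\ge1-7d\eta$. As $28d\delta=0.28$, for all sufficiently large $N$,
\begin{equation}\label{eq:local}
\kappa_0(D)-2B^*\ge1/2 .
\end{equation}

\paragraph{Variance:} Take $f=0$ and define $Z_n(x)=\sum_{i\le n}Y_i\one_D(x,X_i)$. By (O),
\[
\E_0\int Z_nt_n\,d\nu_n=n\,\E_0\Big[Y_n\int\one_D(x,X_n)\,t_n(x)\,\nu_n(dx)\Big].
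\]
Substituting \eqref{eq:step} and using \eqref{eq:lin} and \eqref{eq:local}, we obtain
\[
\frac1N\sum_{n=N+1}^{2N}\E_0\int Z_n\widehat f_n\,d\nu_n\ge\kappa_0(D)-2B^*\ge\frac12 .
\]
The labels are now independent random signs. For $n\le2N$ and either risk,
\[
\E_0\int Z_n^2\,d\nu_n=\E\int\sum_{i\le n}\one_D(x,X_i)\,\nu_n(dx)\le1+n(4h)^d\le3\cdot4^dNh^d .
\]
Cauchy--Schwarz and \eqref{eq:window} give $1/4\le9\cdot4^dNh^d\,\overline R_N(0)$, as required. \qed

\section{Proof of Theorem~\ref{thm:main}}

Let $h\le1$ and $a=h^\beta/2$. Since $a\min\{2,r/h\}\le r^\beta$ for $r\ge0$, we have $\mathcal W(a,h)\subset\Sigma_1(\beta)$.

For (a), take $h_N=N^{-1/(2\beta+d)}$ and $a_N=h_N^\beta/2$. These sequences satisfy the conditions of Theorem~\ref{thm:trade}. For large $N$, either some $f\in\mathcal W(a_N,h_N)$ has $\overline R_N(f)>h_N^{2\beta}/(200d)^2$, or $\overline R_N(0)\ge4^{-d}h_N^{2\beta}/36$. Both alternatives give the claim.

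For (b), suppose that the supremum is at most $C_0N^{-2\beta/(2\beta+d)}$. Choose $\lambda\ge1$ with $\lambda^{2\beta}\ge(200d)^2C_0$. Take $h_N=\min\{1,\lambda N^{-1/(2\beta+d)}\}$ and $a_N=h_N^\beta/2$. The premise of Theorem~\ref{thm:trade} then holds for large $N$, and so
\[
\overline R_N(0)\ge\frac{(4\lambda)^{-d}}{36}N^{-2\beta/(2\beta+d)} .
\]
This proves the claim. \qed

\section{Proof of Theorem~\ref{thm:upper}}

All three constructions are restrictions to the data, as defined in Section~\ref{sec:model}. For a partition $\cA$, let $\pi f$ be the $L^2(\nu_n)$ projection of $f$ on the functions constant on its cells, and put $A(\cA)=\|f-\pi f\|^2_{L^2(\nu_n)}$. Let $V(\cA)$ be the supremum of $\|t-\pi f\|^2_{L^2(\nu_n)}$ over all $t:\Omega\to[-1,1]$ that equal the mean label on each occupied cell. The restricted tree has loss at most $2A(\cA)+2V(\cA)$.

For a fixed partition with $K$ cells,
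\begin{equation}\label{eq:V}
\E V\le CK/n,\qquad\text{and, if the cells have equal volume,}\qquad \E V^2\le C(K/n)^2 .
\end{equation}
For the in-sample risk, $V=\|\Pi\varepsilon\|_2^2/n$ and both bounds follow from \eqref{eq:chi}. For the prediction risk, consider a cell of volume $p$ containing $m\sim\mathrm{Bin}(n,p)$ datapoints. Given $m$, its labels are i.i.d.\ with mean $\pi f$. For $r=1,2$, the $2r$th moment of the error on this cell is therefore at most $C\,\E(1+m)^{-r}\le C(np)^{-r}$. Summing over cells with weights $p$, and using Jensen's inequality when $r=2$, proves \eqref{eq:V}.

\paragraph{Part (a):} The BSP-Tree Process is the STIT process whose normal directions are uniform on the unit circles of the coordinate planes. We use two facts about STIT processes \citep{ot24}. At budget $\tau$, the expected number of cells in $\Omega$ is at most $C(1+\tau)^d$, and the cell containing any fixed point has expected squared diameter at most $C\tau^{-2}$. The process is independent of the data, so $\E A\le C\tau_n^{-2\beta}$ and $\E V\le C\tau_n^d/n$. This proves the bound for one tree, and convexity proves it for the forest. The cell count also gives (S).

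\paragraph{Parts (b) and (c):} Let $q_n=2^{k_n}$ be the largest power of two not exceeding $n^{1/(2\beta+1)}$. Then $n\le8q_n^{2\beta+1}$. Let $\Pi_j$ average over the $q_n$ equal slabs in coordinate $j$, and let $\Pi_0$ average over all datapoints. Say that $j$ is \emph{flagged at time $n$} if
\[
\|(\Pi_j-\Pi_0)Y\|_2^2>8q_n .
\]
A grid has \emph{level} $k$ in a coordinate if it divides that coordinate into $2^k$ equal intervals.

For (b), use level $k_n$ in the currently flagged coordinates and level zero in the others, making the cuts in a fixed order. This rule is symmetric in the data, so it satisfies (O). For (c), use in coordinate $j$ the largest $k_s$ such that $j$ was flagged at a time $s\le n$, or zero if there is no such time. This grid evolves by splitting cells, so its restriction satisfies (I). The following analysis covers both rules.

Let $f$ depend only on coordinate $j_0$. For $j\ne j_0$, the labels are i.i.d.\ and independent of the $j$th coordinates. Applying \eqref{eq:chi} to the centred labels shows that $j$ is flagged at time $s$ with probability at most $e^{-q_s}$. At most $8^{k+1}$ times $s$ have $k_s=k$. Hence, for every $k\ge0$, coordinate $j$ has level $k$ with probability at most $p_k=8^{k+1}e^{-2^k}$.

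The level of $j_0$ is at most $k_n$. Sum over all possible grids, grouping them by the level $i$ of $j_0$ and the largest level $k$ of the other coordinates. Cauchy--Schwarz and \eqref{eq:V} give, for the selected grid,
\[
\E V\le\frac Cn\sum_{i=0}^{k_n}2^i\sum_{k\ge0}(k+1)^{d-1}2^{(d-1)k}p_k^{1/2}\le\frac{Cq_n}n .
\]
The same sum shows that the expected number of cells is at most $Cq_n$, which gives (S).

It remains to bound $\E A$. Let $\sigma^2=\operatorname{Var}f(X_1)$. Comparison with a constant function gives $\E A\le\sigma^2$. We may therefore assume $\sigma^2>C_1q_n/n$, for a sufficiently large constant $C_1$. Put $F=(f(X_i))_{i\le n}$ and $\varepsilon=Y-F$. If $j_0$ is not flagged at time $n$ and $\|\Pi_{j_0}\varepsilon\|_2^2\le8q_n$, then
\[
\|F-\Pi_0F\|_2\le\sqrt n\,q_n^{-\beta}+\|(\Pi_{j_0}-\Pi_0)Y\|_2+\|\Pi_{j_0}\varepsilon\|_2\le3\sqrt{8q_n}.
\]
On the other hand,
\[
\|F-\Pi_0F\|_2^2\ge\sum_{i\le n/2}\tfrac12(F_{2i-1}-F_{2i})^2 .
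\]
The summands are independent, lie in $[0,1]$, and have mean $\sigma^2$. For large $C_1$, the Chernoff bound shows that their sum is at most $72q_n$ with probability at most $e^{-q_n}$. Together with \eqref{eq:chi}, this shows that $j_0$ is flagged at time $n$ with probability at least $1-2e^{-q_n}$.

When it is flagged, $A\le q_n^{-2\beta}$, and in all cases $A\le1$. Hence $\E A\le q_n^{-2\beta}+2e^{-q_n}\le Cq_n/n$. Since $q_n/n\le n^{-2\beta/(2\beta+1)}$, the proof is complete. \qed

\end{document}
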